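# Linear and Fisher Separability of a Random Point of the $d$-dimensional Spherical Layer from an Arbitrary Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic separation theorems say that in high dimension a random point can be cut off by a hyperplane from exponentially many other points. They are used to build correctors of artificial intelligence systems, where the other points are data of unknown distribution. In this paper the random point is uniform in a $d$-dimensional spherical layer with inner radius $r$, and the data form an arbitrary subset of the unit ball. We find the least number of data points that can make linear separation fail with probability $\vartheta$. The answer is exact up to an absolute constant factor for all $d\ge3$, $r$ and $\vartheta$. For fixed $r$ it changes form at $\vartheta\approx r^d$. We also show when general hyperplanes withstand only about $d$ times more points than the Fisher discriminant, and when they withstand exponentially more.

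## I. Introduction

Stochastic separation theorems [2] underlie a method of correcting artificial intelligence systems: a new error is separated by a linear functional from the stored cases of correct operation [3]. Little is usually known about the stored cases, so guarantees that hold for every data set are of particular value.

Sidorov and Zolotykh [1] compared linear and Fisher separability in a spherical layer. They proved that a random point of the layer fails to be linearly separable from $n$ other random points with probability at most $n/2^d$, and remarked that this bound does not involve the inner radius $r$. Their proof does not use the randomness of the $n$ points, and it needs no hyperplane other than Fisher's. This suggests a question. *How many points must an adversary place to defeat all hyperplanes with probability $\vartheta$, and how does this number depend on $r$?*

We determine this number up to an absolute constant factor (Corollary 2). For example, if $r$ and $\beta$ are fixed and $\vartheta=\beta^d$, its order is $d^{3/2}(1-\beta^2)^{-d/2}$ for $\beta\ge r$, and
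$$
d^{(3+\kappa)/2}\Bigl(1+\frac{\beta^2}{1-r^2}\Bigr)^{d/2},\qquad \kappa=\frac{\beta^2}{1-r^2+\beta^2},
$$
for $\beta<r$. The second regime has no counterpart in the ball. There the extremal sets that we construct lie near one hyperplane section of the unit sphere.

## II. Definitions

A point $Y$ is *linearly separable* from a finite set $M\subset\mathbb R^d$ if $Y\notin\operatorname{conv}M$. It is *Fisher separable* from $M$ if $(Y,X)<(Y,Y)$ for all $X\in M$.

Let $d\ge3$, $m=d-1$, $0\le r<1$ and $0<\vartheta<1$. Let $B_d$ be the unit ball, and let $Y$ be uniform in $B_d\setminus rB_d$. Put
$$
Q(d,r,n)=\sup\{\mathsf P(Y\in\operatorname{conv}M):\ M\subset B_d,\ |M|\le n\}.
$$
Denote by $N(d,r,\vartheta)$ the least size of a set $M\subset B_d$ with $\mathsf P(Y\in\operatorname{conv}M)\ge\vartheta$. Define $N^F(d,r,\vartheta)$ in the same way for the failure of Fisher separability. All sets constructed below lie on the unit sphere, so the results also hold if $M$ must lie in the layer.

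We write $A\lesssim B$ if $A\le CB$ with an absolute constant $C$, and $A\asymp B$ if $A\lesssim B\lesssim A$.

Let $\sigma$ be the uniform probability measure on $S^{d-1}$, and let $\sigma_d(s)=\sigma\{u:u_1\ge s\}$ for $0\le s\le1$. The density of $u_1$ is $c_d(1-u_1^2)^{(d-3)/2}$ with $c_d\asymp\sqrt d$. The substitution $u_1^2=s^2+y(1-s^2)$ gives
$$
\sigma_d(s)=\frac{c_d}2(1-s^2)^{(d-1)/2}\int_0^1\frac{(1-y)^{(d-3)/2}}{\sqrt{y+s^2(1-y)}}\,dy .
$$
The integral decreases in $s$ and has order $\min\{d^{-1/2},1/(ds)\}$. Hence, in every dimension $d\ge2$,
$$
\sigma_d(s)\asymp\frac{(1-s^2)^{(d-1)/2}}{1+s\sqrt d},\tag{1}
$$
$$
\frac{\sigma_d(s')}{\sigma_d(s)}\le\Bigl(\frac{1-s'^2}{1-s^2}\Bigr)^{(d-1)/2}\qquad(s\le s'<1).\tag{2}
$$

For $0<s<1$ and $0<p\le1/2$ define $b\in[0,1)$ by $\sigma_d(b)=p$. The hyperplane $x_1=sb$ cuts off the fraction $p$ of the sphere $sS^{d-1}$. Let $\tau=\tau(s,p)\le s$ be the ratio of the radii of its sections with $sB_d$ and $B_d$. Then
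$$
\frac1{1-\tau^2}=\frac{1-s^2b^2}{1-s^2}=b^2+\frac{1-b^2}{1-s^2},\qquad
\frac{\tau^2}{1-\tau^2}=\frac{s^2(1-b^2)}{1-s^2}.\tag{3}
$$
Put
$$
\Psi(s,p)=\frac p{\sigma_d(s)}+\frac1{\sigma_{d-1}(\tau(s,p))}.\tag{4}
$$
The first term will account for the interior of the cap, and the second for its rim. If $s\le s'$ and $1-s'^2\ge(1-1/d)(1-s^2)$, then (1) and (3) give
$$
\sigma_{d-1}(s')\asymp\sigma_{d-1}(s),\qquad\Psi(s',p)\asymp\Psi(s,p).\tag{5}
$$

To the triple $(d,r,\vartheta)$ we attach the numbers
$$
t=\bigl(r^d+\vartheta(1-r^d)\bigr)^{1/d},\qquad p=\min\Bigl\{\frac12,\ d\,\frac{t^2-r^2}{1-r^2}\Bigr\}.\tag{6}
$$
Let $\Pi\subset B_d$ be a polytope containing the origin, with radial function $\rho(u)=\max\{y\ge0:yu\in\Pi\}$. By polar integration, $\mathsf P(Y\in\Pi)\ge\vartheta$ if and only if
$$
\int(\rho^d-r^d)_+\,d\sigma\ge t^d-r^d.\tag{7}
$$

## III. Previous works

The following results are closest to ours.

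- Elekes [4] showed that $\operatorname{conv}M$ is covered by the balls with diameters $[0,X]$, $X\in M$. Bárány and Füredi [5] applied this to random points of the ball, and Sidorov and Zolotykh [1] to the layer. The proof in [1] gives
$$
Q(d,r,n)\le n/2^d.\tag{8}
$$
The union of these balls is exactly the set where Fisher separability fails. This was used for arbitrary sets $M$ in [3].

- For independent identically distributed data, sharp estimates of the probability that a pair of points is not Fisher separable, including the case of the layer, are given in [6]. Linear separability of such data is related to half-space depth in [7], [8].

- For the ball, Bárány and Füredi [9], Carl and Pajor [10] and Gluskin [11] proved that
$$
Q(d,0,n)^{1/d}\lesssim\sqrt{\ln(1+n/d)/d}.
$$
For large $n$ the order of $1-Q(d,0,n)$ is $dn^{-2/(d-1)}$ [12], and the limiting constant was found in [13] up to a factor $1+O(\ln d/d)$. See [14] for recent work on approximating the ball by polytopes.

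The estimates of [9]–[13] concern the whole convex hull, and they do not fix $N(d,0,\vartheta)$ up to a constant factor. Our problem concerns the part of the hull outside $rB_d$, for which we know of no earlier sharp estimate.

We borrow two ideas. The gain of a factor $d$ from sharing a point among the vertices of a simplex goes back to Coxeter, Few and Rogers [15]. Lemma 2 is an instance of the sampling lemma of Gärtner and Welzl [16]. We also use the Brunn–Minkowski inequality and the spherical isoperimetric inequality [17]: if a closed set $G\subset S^{d-1}$ has at least the measure of a cap, then every geodesic $\delta$-neighbourhood of $G$ has at least the measure of the $\delta$-neighbourhood of that cap.

## IV. New results

We begin with an explicit bound that depends on $r$.

**Theorem 1.** *For all $n\ge1$,*
$$
Q(d,r,n)\le\frac{\bigl[(1-r^2)(n^{2/d}-1)\bigr]^{d/2}}{1-r^d}.\tag{9}
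$$

*Proof.* Let $M=\{X_1,\dots,X_n\}$, and let $A=\operatorname{conv}M\setminus rB_d$ have the volume of a ball of radius $v>0$. If $y=\sum\lambda_jX_j\in A$ is a convex combination and $\|w\|\le\delta$, then
$$
\sum\lambda_j\|X_j-y-w\|^2=\sum\lambda_j\|X_j\|^2-\|y\|^2+\|w\|^2\le1-r^2+\delta^2 .
$$
So $n$ balls of radius $\sqrt{1-r^2+\delta^2}$ cover $A+\delta B_d$. By the Brunn–Minkowski inequality, $(v+\delta)^2\le n^{2/d}(1-r^2+\delta^2)$. The choice $\delta=(1-r^2)/v$ gives $1+v^2/(1-r^2)\le n^{2/d}$, which is (9). ∎

**Corollary 1.** *If*
$$
n<\Bigl(1+\frac{(\vartheta(1-r^d))^{2/d}}{1-r^2}\Bigr)^{d/2},
$$
*then $Y$ is linearly separable from any given $n$ points of $B_d$ with probability greater than $1-\vartheta$.*

To find the exact order of $N$, we first consider points of the hull whose weights are spread over many vertices.

**Lemma 1.** *Let $X_1,\dots,X_n$ be unit vectors, $k>0$ and $0<s<1$. Let $G\subset S^{d-1}$ be closed. Suppose that for each $u\in G$ some point $\rho u$ with $\rho\ge s$ is a convex combination $\sum\lambda_jX_j$ with $\sum\lambda_j^2\le1/k$. Then*
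$$
n\gtrsim k\sqrt d\,s(1-s^2)^{-m/2}\sigma(G).\tag{10}
$$
*If $\sigma(G)\ge q$, where $0<q\le1/2$, and $\tau=\tau(s,q)$, then also*
$$
n\gtrsim k\sqrt d\,\tau(1-\tau^2)^{-(d-2)/2}.\tag{11}
$$

*Proof.* We may assume $G\ne\varnothing$. Let $g$ be a standard Gaussian vector in $\mathbb R^d$, and put
$$
h=s\max_{u\in G}(g,u),\qquad\xi_j=(g,X_j)-h .
$$
If $h>0$, the weights of a maximizing $u$ satisfy $\sum\lambda_j\xi_j\ge0$. Thus $\sum\lambda_j(1+h\xi_j)_+\ge1$, and the Cauchy–Schwarz inequality gives
$$
k\le\sum_j(1+h\xi_j)_+^2 .
$$
Fix $H>0$, multiply by $e^{h^2/2}\mathbf 1\{h\ge H\}$ and take expectations.

To estimate the $j$-th term, fix the component of $g$ orthogonal to $X_j$ and integrate over $x=(g,X_j)$. Since $h$ is $s$-Lipschitz, $\xi=x-h$ increases in $x$ with slope at least $1-s$. For $h\ge H$ we have
$$
(1+h\xi)_+^2\,e^{(h^2-x^2)/2}\le(1+h\xi)_+^2\,e^{-h\xi}\le4e^{-h|\xi|/2}\le4e^{-H|\xi|/2}.
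$$
Changing the variable from $x$ to $\xi$ bounds the term by $16/(\sqrt{2\pi}(1-s)H)$. Therefore
$$
13\,n\ge k(1-s^2)H\ \mathsf E\bigl[e^{h^2/2};\ h\ge H\bigr].\tag{12}
$$

If $R$ is the norm of a standard Gaussian vector in $\mathbb R^l$ and $0\le y<1$, rescaling gives
$$
\mathsf E\Bigl[e^{y^2R^2/2};\ R^2\ge\frac l{2(1-y^2)}\Bigr]=(1-y^2)^{-l/2}\,\mathsf P(R^2\ge l/2)\asymp(1-y^2)^{-l/2}.\tag{13}
$$
When $g/\|g\|\in G$ we have $h=s\|g\|$. So (12) with $H=s\sqrt{d/(2(1-s^2))}$ and (13) with $l=d$ give (10).

For (11), let $\sigma_d(b)=q$. The function $e^{h^2/2}\mathbf 1\{h\ge H\}$ is nondecreasing in $h$, and $h=s\|g\|\cos\operatorname{dist}(g/\|g\|,G)$. By the isoperimetric inequality, the expectation in (12) does not increase when $G$ is replaced by the cap $\{u_1\ge b\}$. For this cap
$$
h\ge h_0:=ag_1+\tau\sqrt{1-a^2}\,R,\qquad a=sb,\quad R=\|(g_2,\dots,g_d)\|.
$$
With $\mu=a\tau R/\sqrt{1-a^2}$ we have
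$$
h_0^2-g_1^2=\tau^2R^2-(1-a^2)(g_1-\mu)^2 .
$$
If $g_1\ge\mu$, then $h_0\ge\tau R/\sqrt{1-a^2}$. By (3), $(1-a^2)(1-\tau^2)=1-s^2$. Hence the conditions $g_1\ge\mu$ and $R^2\ge m/(2(1-\tau^2))$ imply
$$
h_0\ge H:=\tau\sqrt{m/(2(1-s^2))}.
$$
Integrate over $g_1\ge\mu$ and apply (13) with $l=m$. The expectation in (12) is then $\gtrsim(1-a^2)^{-1/2}(1-\tau^2)^{-m/2}$, and (11) follows. ∎

The next theorem removes the assumption on the weights.

**Theorem 2.** *With $t$ and $p$ given by (6), $N(d,r,\vartheta)\gtrsim d\,\Psi(t,p)$.*

*Proof.* Let $|M|=n$ and $\mathsf P(Y\in\operatorname{conv}M)\ge\vartheta$. Then $n\ge d+1$. Replace the nonzero points of $M$ by unit vectors $X_j$ with the same directions. Let $\Pi$ be the convex hull of these vectors and the origin. It contains $M$, so (7) holds.

*Step 1: reductions.* If $r$ is increased with $t$ fixed, the left side of (7) decreases by no more than the right side. So we may assume $t^2-r^2=p(1-r^2)/d$. If $r^2\le1/d$, then $\Psi(t,p)\lesssim1$ and there is nothing to prove. Let $r^2>1/d$. By (5) it suffices to prove $n\gtrsim d\,\Psi(r,p)$.

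For $0\le s<1$ put
$$
z=z(s)=\frac m2\ln\frac{1-r^2}{1-s^2},\qquad f(s)=\min\{e^{3z/2},e^{z/4}\}.
$$
Since $z'=ms/(1-s^2)$,
$$
m\ln\frac sr\le\frac{1-r^2}{r^2}\,z\qquad(s\ge r).\tag{14}
$$
Hence $s^d-r^d\le ds^d\ln(s/r)\lesssim r^{-2}(1-r^2)s^df(s)$ for $s\ge r$. Also $t^d-r^d\ge\frac d2r^{d-2}(t^2-r^2)=\frac p2r^{d-2}(1-r^2)$. Thus (7) implies
$$
r^dp\lesssim\int\rho^df(\rho)\,d\sigma.\tag{15}
$$

*Step 2: spread weights carry half of this integral.* Triangulate, without new vertices, the facets of $\Pi$ that do not contain the origin. On each resulting $m$-simplex $\Delta$, radial projection carries $\rho^d\,d\sigma$ to a constant multiple of Lebesgue measure $dy$.

Let $\lambda_j$ be the barycentric coordinate of a vertex $X_j$ of $\Delta$. The map $y'\mapsto y=(1-\ell)y'+\ell X_j$ takes $\Delta$ onto $\{\lambda_j\ge\ell\}$ and has Jacobian $(1-\ell)^m$. By concavity, $1-\|y\|^2\ge(1-\ell)(1-\|y'\|^2)$. So $f(\|y\|)\le(1-\ell)^{-3m/4}f(\|y'\|)$.

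Consequently, for the probability measure on $\Delta$ proportional to $f(\|y\|)\,dy$,
$$
\mathsf P(\lambda_j\ge\ell)\le(1-\ell)^{m/4}\le e^{-m\ell/4},\qquad\mathsf E\sum_j\lambda_j^2\le\frac{32d}{m^2}\le\frac{72}d .
$$
By Markov's inequality, the points with $\sum\lambda_j^2\le144/d$ carry at least half of the integral in (15). (To ensure finiteness, apply this argument to $\min\{f,T\}$ and let $T\to\infty$.)

Let $G_s$ be the set of directions of those of these points whose norm is at least $s$. Lemma 1 applies to $G_s$ with $k=d/144$. Since $(s^df)'\le\frac32s^{d-2}fz'$, integration over level sets gives
$$
r^dp\lesssim\int_{0<s<1}\sigma(G_s)\,s^{d-2}f(s)\,dz.\tag{16}
$$

*Step 3: the second term of $\Psi$.* Let $\sigma_d(b)=p$ and $\tau=\tau(r,p)$. Define $\tau_*\in(0,1)$ by
$$
\sqrt d\,\tau_*(1-\tau_*^2)^{-(d-2)/2}=C_1n/d .
$$
By (11), we can choose the absolute constant $C_1$ so that $\sigma(G_s)\ge q$ always implies $\tau(s,q)<\tau_*$. By (1) and $n>d$, we have $1/\sigma_{d-1}(\tau_*)\lesssim n/d$. We claim that
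$$
1/\sigma_{d-1}(\tau)\lesssim n/d.\tag{17}
$$
This is clear if $\tau\le\tau_*$, so assume $\tau_*<\tau\le r$.

Define the nondecreasing function $c(s)\ge0$ by
$$
1-c(s)^2=\min\Bigl\{1,\ \frac{\tau_*^2}{1-\tau_*^2}\cdot\frac{1-s^2}{s^2}\Bigr\}.
$$
For $s\ge\tau_*$, (3) gives $\tau(s,\sigma_d(c(s)))=\tau_*$. For $s<\tau_*$ we have $c(s)=0$. In both cases $\sigma(G_s)\le2\sigma_d(c(s))$. Put $q=\sigma_d(c(r))$. By (1),
$$
\sigma(G_s)\lesssim q\,(r/s)^me^{-z}\chi(s),\qquad\chi(s)=\frac{1+c(r)\sqrt d}{1+c(s)\sqrt d}.
$$
As $e^{-z}f\le e^{-|z|/2}$, inequality (16) becomes
$$
p\lesssim\frac qr\int_{0<s<1}e^{-|z|/2}\,\frac{\chi(s)}s\,dz .
$$
Each of the following ranges contributes $\lesssim r^{-2}$ to the integral.

- For $s\ge r$ we have $\chi\le1$.
- For $r/2\le s\le r$ we have $(c^2)'\le2/(s(1-s^2))\le8z'/(mr^2)$. Hence $c(r)-c(s)\le\sqrt{8|z|/(mr^2)}$ and $\chi\lesssim(1+\sqrt{|z|})/r$.
- For $s\le r/2$ we have $\chi\le2\sqrt d$, $|z|\ge3mr^2/8$ and $z'/s\le4m/3$. The contribution is $\lesssim d^{3/2}re^{-3mr^2/16}\lesssim r^{-2}$.

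Thus $p\le Lq$, where $L=C_2/r^3$ and $C_2\ge1$ is absolute. Since $\tau_*<\tau$, we have $c(r)>b$, and (2) gives $1-c(r)^2\ge L^{-2/m}(1-b^2)$. By (3),
$$
\frac{\tau_*^2}{1-\tau_*^2}\ge L^{-2/m}\frac{\tau^2}{1-\tau^2}.
$$
It follows that $\tau_*\ge L^{-1/m}\tau$. By the weighted inequality of arithmetic and geometric means, it also follows that
$$
\frac{1-\tau^2}{1-\tau_*^2}\ge1-\tau^2+\tau^2L^{-2/m}\ge L^{-2\tau^2/m}.
$$
Now (1), $\tau\le r$ and $1/m\le2r^2$ give
$$
\frac{\sigma_{d-1}(\tau_*)}{\sigma_{d-1}(\tau)}\lesssim L^{\tau^2+1/m}\le(C_2/r^3)^{3r^2}\lesssim1 .
$$
This proves (17).

*Step 4: the first term of $\Psi$.* Let $r^2\le2/3$. Then $1-\tau^2\ge1/3$. Also $\tau\ge r\sqrt{1-b^2}\ge r-b$. By (1), (3) and (17),
$$
\frac p{\sigma_d(r)}\asymp\frac{1+r\sqrt d}{1+b\sqrt d}\Bigl(\frac{1-b^2}{1-r^2}\Bigr)^{m/2}\le\frac{1+\tau\sqrt d}{(1-\tau^2)^{m/2}}\lesssim\frac1{\sigma_{d-1}(\tau)}\lesssim\frac nd .
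$$
Let $r^2>2/3$. By (14), $s^{d-3}\le r^{d-3}\max\{1,e^{z/2}\}$ for all $s$. Substituting (10) into (16) gives
$$
r^dp\lesssim nd^{-3/2}(1-r^2)^{m/2}r^{d-3}\int_{\mathbb R}e^{-|z|/4}\,dz .
$$
By (1), we again obtain $p/\sigma_d(r)\lesssim n/d$. ∎

The matching sets are built from random samples.

**Lemma 2.** *Let $Z_1,\dots,Z_n$ be independent and uniform on $S^{d-1}$, $d\ge2$, and let $\rho$ be the radial function of $\operatorname{conv}(0,Z_1,\dots,Z_n)$. Then $\mathsf E\,\sigma_d(\rho(u))\le d/(n+1)$ for every unit vector $u$.*

*Proof.* Assign a value to each finite set $S$ of unit vectors. If $u$ lies in the cone generated by $S$, the value is the radial function of $\operatorname{conv}(S\cup\{0\})$ at $u$. Otherwise it is minus the distance from $u$ to this cone. The value is monotone in $S$, and by Carathéodory's theorem some subset of at most $d$ points has the same value. So at most $d$ among $n+1$ points lower the value when removed. By symmetry, a new point $Z_{n+1}$ raises the value with probability at most $d/(n+1)$.

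Now condition on $Z_1,\dots,Z_n$. If $\rho(u)=0$, let $y$ be the point of the cone nearest to $u$. The value rises if $(Z_{n+1},u-y)>0$, which has probability $1/2=\sigma_d(0)$. If $\rho(u)>0$, then almost surely $\rho(u)u$ is in the relative interior of a simplex spanned by $d$ linearly independent sample points. Its hyperplane is at distance at most $\rho(u)$ from the origin, and every point beyond it raises the value. This has probability at least $\sigma_d(\rho(u))$. ∎

**Theorem 3.** *With $t$ and $p$ given by (6), $N(d,r,\vartheta)\lesssim d\,\Psi(t,p)$.*

*Proof.* Adding the antipode of one point puts the origin in the convex hull, so it is enough to achieve (7).

Let $p=1/2$. Take $n=\lfloor d/\sigma_d(t)\rfloor$ in Lemma 2. The function $\sigma_d$ is convex and decreasing on $[0,1]$, so $\mathsf E\rho(u)\ge t$ by Jensen's inequality. A second use of that inequality gives $\mathsf E(\rho(u)^d-r^d)_+\ge t^d-r^d$. Hence some sample satisfies (7).

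Let $p<1/2$, and define $s$ by $1-s^2=(1-1/d)(1-r^2)$. Then $t^2=(1-p)r^2+ps^2$, so $p(s^d-r^d)\ge t^d-r^d$ by convexity. Thus (7) holds if the hull contains the fraction $p$ of $sS^{d-1}$. The fraction $p/6$ is enough, since twelve independently rotated copies then cover on average at least $1-(1-p/6)^{12}\ge1-e^{-2p}\ge p$. By (5), it remains to cover the fraction $p/6$ using $\lesssim d\,\Psi(s,p)$ points.

Let $\sigma_d(b)=p$ and $\tau=\tau(s,p)$. Define $b'>b$ and $\tau'>\tau$ by
$$
\frac{1-b'^2}{1-b^2}=\frac{1-\tau'^2}{1-\tau^2}=1-\frac1d .
$$
By (2), the belt $\{b\le u_1\le b'\}$ has measure at least $p/3$. Lemma 2 in dimension $d-1$, Markov's inequality and (5) give a set $M_0\subset S^{d-2}$ of size $\lesssim d/\sigma_{d-1}(\tau)$ whose hull contains the segment $[0,\tau'\omega]$ for at least half of the directions $\omega\in S^{d-2}$.

Consider the arc $\{(a,\sqrt{1-a^2}):sb\le a\le sb'\}$. Since $b'\ge1/\sqrt d$, its length is at most
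$$
\frac{b'-b}{\sqrt{1-b'^2}}=\frac{1-b^2}{d(b+b')\sqrt{1-b'^2}}\lesssim\frac{\sqrt{1-b^2}}{\sqrt d\,(1+b\sqrt d)}.
$$
Divide it into arcs of length at most $\sqrt{(1-s^2)/d}$. This takes $\lesssim1+\Lambda$ endpoints $(a_i,\sqrt{1-a_i^2})$, where
$$
\Lambda=\frac{\sqrt D}{1+b\sqrt d},\qquad D=\frac{1-b^2}{1-s^2}.
$$
Let $M$ consist of all unit vectors $(a_i,\sqrt{1-a_i^2}\,Z)$ with $Z\in M_0$.

If $(a,\ell)$ lies on the polygonal line through the endpoints, then $\operatorname{conv}M$ contains $\{a\}\times\ell\operatorname{conv}M_0$. Moreover, $\ell^2\ge1-a^2-(1-s^2)/d$. By (3) and $a\ge sb$, we have $(1-\tau'^2)(1-a^2)\le(1-1/d)(1-s^2)$. Therefore
$$
\tau'^2\ell^2\ge\tau'^2(1-a^2)-\frac{1-s^2}d\ge s^2-a^2 .
$$
So $\operatorname{conv}M$ contains $(a,\sqrt{s^2-a^2}\,\omega)$ for all $a\in[sb,sb']$ and at least half of all $\omega$. These points form at least the fraction $p/6$ of $sS^{d-1}$.

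Finally, $|M|\lesssim(1+\Lambda)d/\sigma_{d-1}(\tau)$, which suffices if $\Lambda\le1$. If $\Lambda>1$, then $b^2\le D/d$, and (3) gives $(1-\tau^2)^{-1}\le(1+1/d)D$. By (1),
$$
\frac\Lambda{\sigma_{d-1}(\tau)}\lesssim\frac{1+s\sqrt d}{1+b\sqrt d}\,D^{m/2}\asymp\frac p{\sigma_d(s)} .
$$
In both cases $|M|\lesssim d\,\Psi(s,p)$. ∎

Theorems 2 and 3 together answer the question of the Introduction.

**Corollary 2.** *For all $d\ge3$, $0\le r<1$ and $0<\vartheta<1$, with $t$ and $p$ given by (6),*
$$
N(d,r,\vartheta)\asymp d\left(\frac p{\sigma_d(t)}+\frac1{\sigma_{d-1}(\tau(t,p))}\right).
$$
*In particular, $N(d,r,\vartheta)\asymp d/\sigma_d(t)$ when $p=1/2$.*

## V. Comparison of the results

We first make Corollary 2 explicit for exponentially small probabilities.

**Statement 1.** *Fix $0\le r<1$ and $0<\beta<1$, and let $d\to\infty$. With constants depending on $r$ and $\beta$:*

1. $N(d,r,\beta^d)\asymp d^{3/2}(1-\beta^2)^{-d/2}$, *if* $\beta\ge r$.
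2. $N(d,r,\beta^d)\asymp d^{(3+\kappa)/2}\bigl(1+\frac{\beta^2}{1-r^2}\bigr)^{d/2}$ *with* $\kappa=\frac{\beta^2}{1-r^2+\beta^2}$, *if* $\beta<r$.

*Proof.* If $\beta\ge r$, then $t=\beta+O(1/d)$ and $p\asymp1$. So $b^2=O(1/d)$ and $\tau=\beta+O(1/d)$, and (1) gives the claim.

If $\beta<r$, then $t-r$ is exponentially small and $p\asymp(\beta/r)^d$. By (1), $b$ stays away from $0$ and $(1-b^2)^{m/2}\asymp p\sqrt d$. Hence $r^2(1-b^2)=\beta^2(1+\frac{\ln d}d+O(1/d))$, and by (3)
$$
\frac1{1-\tau^2}=\Bigl(1+\frac{\beta^2}{1-r^2}\Bigr)\Bigl(1+\frac{\kappa\ln d}d+O(1/d)\Bigr).
$$
Thus $d/\sigma_{d-1}(\tau)$ has the stated order. The other term is exponentially smaller, since $\frac{\beta^2}{r^2(1-r^2)}<1+\frac{\beta^2}{1-r^2}$. ∎

For $\beta<r$, Corollary 1 therefore has the correct exponential rate. The improvement over (8) can be large. For $d=100$, $r=0.9$ and $n=10^6$, bound (8) is about $8\cdot10^{-25}$, while (9) is below $10^{-60}$.

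The next statement gives the best bound of the same form as (8).

**Statement 2.** *For all $d$, $r$ and $n$ we have $Q(d,r,n)\lesssim n\,d^{-3/2}2^{-d}$. For each fixed $r\le1/\sqrt2$ this order is attained for some $n=n(d)$.*

*Proof.* Let $\rho$ be the radial function of $\operatorname{conv}(M\cup\{0\})$, where $|M|=n$. Put $v^d=\int\rho^d\,d\sigma$, and assume $v>0$. Since $(\rho^d-r^d)_+\le(1-r^d)\rho^d$, we have $\mathsf P(Y\in\operatorname{conv}M)\le v^d$.

Also $n+1\ge N(d,0,v^d)\gtrsim d/\sigma_d(v)$. This is Corollary 2 if $dv^2\ge1/2$, and follows from $N>d$ otherwise. By (1),
$$
v^d\lesssim\frac nd\,v^d\sigma_d(v)\lesssim nd^{-3/2}\bigl(v^2(1-v^2)\bigr)^{m/2}\lesssim nd^{-3/2}2^{-d}.
$$
For sharpness take $\beta=1/\sqrt2$ in Statement 1. ∎

Finally we compare linear and Fisher separability.

**Statement 3.** *Fix $0\le r<1$ and $0<\beta<1$, put $r_*=\max\{r,1/\sqrt2\}$, and let $d\to\infty$. With constants depending on $r$ and $\beta$:*

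1. $N\asymp dN^F\asymp d/\sigma_d(t)$ *uniformly in* $\beta^d\le\vartheta<1$, *if* $\beta>r_*$.
2. $N/N^F$ *grows exponentially for* $\vartheta=\beta^d$, *if* $\beta<r_*$.

*Proof.* Given $\|Y\|=s$, a point $X\in B_d$ violates the Fisher inequality with probability at most $\sigma_d(s)$, with equality if $\|X\|=1$.

Let $\beta>r_*$. For large $d$ we have $p=1/2$, so $N\asymp d/\sigma_d(t)$. For $n$ random unit vectors $Z_j$, a nonzero point $su$ is not Fisher separable exactly when $s\le h(u):=\max_j(u,Z_j)_+$. By symmetry, $\mathsf E\sigma_d(h(u))\le1/(n+1)$. The Jensen argument of Theorem 3 then gives $N^F\le1/\sigma_d(t)$.

For the converse, let $1-s^2=(1+L/d)(1-t^2)$ with a constant $L$. For large $d$ we have $s\ge(r_*+\beta)/2$, so $\eta:=(1-s^2)/s^2\le\eta_0<1$ with $\eta_0$ independent of $L$. If $n\le1/\sigma_d(s)$, then by (2) and the union bound the failure probability, multiplied by $1-r^d$, is at most
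$$
s^d-r^d+\int_s^1\Bigl(\frac{1-x^2}{1-s^2}\Bigr)^{m/2}d(x^d).
$$
Put $K=\frac d2s^{d-2}(1-s^2)$. The integral equals
$$
K\int_0^1(1-y)^{m/2}(1+\eta y)^{(d-2)/2}\,dy\le\frac{2K}{m(1-\eta_0)},
$$
whereas $t^d-s^d\ge KL/(d+L)$. For $L=4/(1-\eta_0)$ and large $d$, the failure probability is therefore below $\vartheta$. Hence $N^F>1/\sigma_d(s)\asymp1/\sigma_d(t)$.

Let $\beta<r_*$. The event $r_*\le\|Y\|\le r_*+1/d$ has probability $\gtrsim r_*^d$. So $n\le1/\sigma_d(r_*)$ random unit vectors defeat the Fisher discriminant with probability $\gtrsim nr_*^d\sigma_d(r_*)$. This gives
$$
\limsup\,(N^F)^{2/d}\le\max\Bigl\{1,\frac{\beta^2}{r_*^2(1-r_*^2)}\Bigr\}.
$$
With $w=\max\{r,\beta\}$, Statement 1 gives
$$
\lim N^{2/d}=1+\frac{\beta^2}{1-w^2}\ge\frac{\beta^2}{w^2(1-w^2)}\ge\frac{\beta^2}{r_*^2(1-r_*^2)}.
$$
The first inequality is strict if $\beta<r$, and the second is strict if $r\le\beta<r_*$. The limit also exceeds $1$. ∎

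## VI. Conclusion

We found, up to an absolute constant factor, the number of arbitrarily placed points from which a random point of a spherical layer remains linearly separable with a prescribed probability. For fixed $r$, the inner radius affects the exponential rate only for failure probabilities below $r^d$. There the answer is governed by the rim of a spherical cap. The best constants in Corollary 2 remain undetermined.

For arbitrary data, the results also show what is gained by searching for a general separating hyperplane. If the admissible failure probability is exponentially larger than $\max\{r,1/\sqrt2\}^d$, the gain over the Fisher discriminant is a factor of order $d$ in the size of the data set. For failure probability $\beta^d$ with a smaller base $\beta$, the gain is exponential.

## References

[1] S. V. Sidorov, N. Yu. Zolotykh, "Linear and Fisher separability of random points in the $d$-dimensional spherical layer," arXiv:2002.01306, 2020.

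[2] A. N. Gorban, I. Y. Tyukin, "Stochastic separation theorems," *Neural Networks*, vol. 94, 2017.

[3] A. N. Gorban, A. Golubkov, B. Grechuk, E. M. Mirkes, I. Y. Tyukin, "Correction of AI systems by linear discriminants: probabilistic foundations," *Information Sciences*, vol. 466, 2018.

[4] G. Elekes, "A geometric inequality and the complexity of computing volume," *Discrete Comput. Geom.*, vol. 1, 1986.

[5] I. Bárány, Z. Füredi, "On the shape of the convex hull of random points," *Probab. Theory Related Fields*, vol. 77, 1988.

[6] B. Grechuk, A. N. Gorban, I. Y. Tyukin, "General stochastic separation theorems with optimal bounds," *Neural Networks*, vol. 138, 2021.

[7] S. Hayakawa, T. Lyons, H. Oberhauser, "Estimating the probability that a given vector is in the convex hull of a random sample," *Probab. Theory Related Fields*, vol. 185, 2023.

[8] B. Grechuk, A. N. Gorban, E. Mirkes, I. Y. Tyukin, "One-shot separation theorems," arXiv:2612.31976, 2026.

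[9] I. Bárány, Z. Füredi, "Approximation of the sphere by polytopes having few vertices," *Proc. Amer. Math. Soc.*, vol. 102, 1988.

[10] B. Carl, A. Pajor, "Gelfand numbers of operators with values in a Hilbert space," *Invent. Math.*, vol. 94, 1988.

[11] E. D. Gluskin, "Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces," *Math. USSR-Sb.*, vol. 64, 1989.

[12] Y. Gordon, S. Reisner, C. Schütt, "Umbrellas and polytopal approximation of the Euclidean ball," *J. Approx. Theory*, vol. 90, 1997.

[13] P. Mankiewicz, C. Schütt, "On the Delone triangulation numbers," *J. Approx. Theory*, vol. 111, 2001.

[14] Y. Gorodzha, S. Hoehner, G. Kur, "Approximating the Euclidean ball by polytopes: surprising rates in high dimensions," arXiv:2610.34651, 2026.

[15] H. S. M. Coxeter, L. Few, C. A. Rogers, "Covering space with equal spheres," *Mathematika*, vol. 6, 1959.

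[16] B. Gärtner, E. Welzl, "A simple sampling lemma: analysis and applications in geometric optimization," *Discrete Comput. Geom.*, vol. 25, 2001.

[17] T. Figiel, J. Lindenstrauss, V. D. Milman, "The dimension of almost spherical sections of convex bodies," *Acta Math.*, vol. 139, 1977.
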